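# Prescribed second-order subdifferentials and the approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which non-empty convex $w^*$-compact sets of symmetric bilinear forms are second-order subdifferentials of $C^{1,1}$ functions on a Banach space with separable dual. All of them are, if the space has the bounded approximation property, has type 2, or is 2-uniformly convex. If $X$ is separable and superreflexive, the functions with globally Lipschitz derivative on $X\oplus X^*$ produce all such sets if and only if $X$ has the approximation property. For this class of functions we also describe exactly the sets which occur on the sum of a separable reflexive space of type 2 and a separable 2-uniformly convex space. Finally, for a suitable subspace $X$ of $\ell_4$, a certain segment of forms on $X\oplus X^*$ is not a second-order subdifferential even of a locally defined $C^{1,1}$ function.

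## 0 Introduction.

This paper starts from the work of P. Georgiev and N. Zlateva [1], who carried the generalized Hessian of J.B. Hiriart-Urruty, J.J. Strodiot and V.H. Nguyen [2] over to Banach spaces with separable dual. They showed that their second-order subdifferential $\partial^2f(x)$ is non-empty, convex and $w^*$-compact. Its elements are also symmetric. We ask whether it is subject to any other restriction.

The first-order results suggest that it is not. Every non-empty convex $w^*$-compact set of functionals is the subdifferential of its support function at the origin. D. Bartl and M. Fabian [3] proved that every non-empty convex compact set of matrices is a Clarke Jacobian, and refined this with J. Kolář in [4]. These are the closest results known to us. They do not require the mapping to be a gradient.

For gradients the answer depends on the space. In Section 1 we show that there is no further restriction in three large classes of spaces. In Section 2 we find one, connected with approximation by forms of finite rank. It gives a complete description of the possible sets in a class of direct sums (Theorem 2.5) and a characterization of the approximation property for separable superreflexive spaces (Theorem 2.6). Both theorems concern derivatives which are Lipschitz on the whole space; we do not know whether they hold for locally Lipschitz ones. In Section 3 we construct one space where a restriction holds for all $C^{1,1}$ functions, because a certain linear functional of the Hessian is automatically locally Lipschitz.

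The positive results use the classical logarithmic cut-off. The restrictions come from averaging over random sums which are large in norm but hardly change a $C^{1,1}$ function. This insensitivity underlies the theorems of R. Bonic and J. Frampton [5] on the absence of smooth bumps. Averaging was used by G. Godefroy and N.J. Kalton [6] to pass from Lipschitz to linear approximation. The space in Section 3 is a real version of A.M. Davie's construction [7], which rests on P. Enflo's method of traces [8].

## 1 Definitions and a realization theorem.

Throughout, $E\ne\{0\}$ is a real Banach space with separable dual and $B(x;r)$ is an open ball. Direct sums carry the $\ell_2$-sum of the norms. A bounded bilinear form $L$ on $E\times E$ is identified with the operator $h\mapsto Lh=L[h,\cdot]$ from $E$ to $E^*$. The $w^*$-topology on forms is that of pointwise convergence. Closed balls are compact and metrizable in it.

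For an open set $G\subset E$, the class $C^{1,1}(G)$ consists of the functions with locally Lipschitz derivative. We write $G(f)$ for the dense set of points $z$ at which $f'$ has a Gateaux derivative $f''(z)$. Following [1, Definition 1.6], put

$$\partial^2f(x)=\overline{co}^{\,*}\{w^*\text{-}\lim f''(z_k)\ :\ G(f)\ni z_k\to x\}.$$

**Definition 1.1** *A set $K$ of symmetric forms is admissible if it is non-empty, convex and $w^*$-compact. It is realizable if $K=\partial^2f(0)$ for some $f:E\to\mathbf R$ whose derivative is Lipschitz on all of $E$.*

Admissible sets are bounded, by the uniform boundedness principle.

**Proposition 1.2** *For $f\in C^{1,1}(G)$ and $x\in G$ the set $\partial^2f(x)$ is admissible.*

**Proof.** By [1, Proposition 1.7] only symmetry has to be checked. Restrict $f$ to a plane through $z\in G(f)$. The derivative of the restriction is Lipschitz near $z$ and Gateaux differentiable at $z$. In finite dimension this makes it Fréchet differentiable at $z$, so $f''(z)$ is symmetric on the plane. ∎

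**Definition 1.3** *A symmetric form $L$ is dominated if there is a function $P:E\to\mathbf R$ with Lipschitz derivative such that $P(0)=0$ and $P(x)\ge\|Lx\|^2$ for all $x$.*

The dominated forms constitute a linear space. We call a space *2-uniformly convex* if it has an equivalent norm with modulus of convexity of power type 2.

**Proposition 1.4** *Symmetric forms of finite rank are dominated. If $E$ has type 2 or is 2-uniformly convex, every symmetric form is dominated.*

**Proof.** If $L=A_2A_1$ with $A_1$ mapping into a Hilbert space, take $P(x)=\|A_2\|^2\|A_1x\|^2$. This covers finite rank. It also covers type 2, since then $E^*$ has cotype 2 and every operator $E\to E^*$ factors through a Hilbert space by Kwapień's theorem [9, Chapter 3].

If $E$ is 2-uniformly convex, $E^*$ has an equivalent norm $|\cdot|\ge\|\cdot\|$ whose square has Lipschitz derivative [10, Chapters IV, V]. Take $P(x)=|Lx|^2$. ∎

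For a mapping $\Phi$, let $\operatorname{lip}\Phi(x)$ be the infimum of its Lipschitz constants on neighbourhoods of $x$.

**Lemma 1.5** *Let $L$ be dominated and $\epsilon>0$. There is $g\in C^{1,1}(E)$ such that:*

*a) $g(x)=\frac12L[x,x]$ near $0$;*

*b) $|g|\le\epsilon$ and $\|g'\|\le\epsilon$ on $E$;*

*c) for every $x$ there is $t\in[0,1]$ with $\operatorname{lip}(g'-tL)(x)\le\epsilon$.*

**Proof.** Put $Q(x)=\frac12L[x,x]$, take $P$ from Definition 1.3, and let $m$ be a Lipschitz constant of $P'$. From $0\le P(x+h)\le P(x)+P'(x)[h]+\frac m2\|h\|^2$ we get $\|P'\|^2\le2mP$. Hence

$$\|Q'(x)\|^2+\|P'(x)\|^2\le(1+2m)P(x).\tag{1.1}$$

Given $\delta\in(0,1)$, choose a smooth $\theta:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes on $[\delta,\infty)$ and satisfies

$$|\rho\theta'(\rho)|+|\rho^2\theta''(\rho)|\le\delta .$$

A fixed smooth step function of $\kappa\log(\rho/\delta)$, with $\kappa>0$ small, will do.

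On $\mathbf R^2$ let $\rho=(q^2+s^2)^{1/2}$ and $\psi(q,s)=q\theta(\rho)$. For $\rho>0$, differentiation gives

$$|\nabla\psi-(\theta(\rho),0)|\le\delta,\qquad\|\nabla^2\psi\|\le3\delta/\rho .$$

Define $g=\psi(Q,P)$. Then a) holds and $g'=\psi_qQ'+\psi_sP'$.

Fix $x$ and evaluate $\rho$ at $(Q(x),P(x))$. If $\rho=0$, then $g=Q$ near $x$. Otherwise the product rule, (1.1) and $P(x)\le\rho$ give

$$\operatorname{lip}(g'-\theta(\rho)L)(x)\le\delta(\|L\|+m)+3\delta(1+2m).$$

Since $\psi$ vanishes for $\rho\ge\delta$, we also have $|g|\le\delta$ and $\|g'\|\le2\sqrt{(1+2m)\delta}$. It remains to take $\delta$ small. ∎

**Theorem 1.6** *Let $K$ be admissible. If $K-K$ lies in the $w^*$-closure of a bounded set of dominated forms, then $K$ is realizable.*

**Proof.** Adding a quadratic form to $f$ translates $\partial^2f$, so we may assume $0\in K$. By metrizability there are dominated forms $L_n$, with $\|L_n\|\le\lambda$ for some $\lambda$, whose set of $w^*$-cluster points is exactly $K$.

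Fix $e\in E$ and $e^*\in E^*$ with $e^*(e)=1$. The intervals $I_n=[\frac34 2^{-n},\frac54 2^{-n}]$ are pairwise disjoint. Let $\chi_n:\mathbf R\to[0,1]$ be smooth, supported in $I_n$ and equal to $1$ near $2^{-n}$. Put

$$f_n(x)=\chi_n(e^*(x))\,g_n(x-2^{-n}e),$$

where $g_n$ is given by Lemma 1.5 for $L_n$. If its $\epsilon$ is small enough, then $|f_n|\le4^{-n}$, $\|f_n'\|\le4^{-n}$, and by the product rule

$$\text{for every }x\text{ there is }t\in[0,1]\text{ with }\operatorname{lip}(f_n'-tL_n)(x)\le1/n.\tag{1.2}$$

Let $f=\sum f_n$. The supports are disjoint, so the derivatives of the partial sums are $(\lambda+1)$-Lipschitz, and hence so is $f'$. Since $f''(2^{-n}e)=L_n$, we have $K\subset\partial^2f(0)$.

Conversely, let $G(f)\ni z_k\to0$ and $f''(z_k)\xrightarrow{w^*}L$. We have $\|f'(y)\|\le2\max\{e^*(y),0\}^2$, so $f''(z_k)=0$ whenever $e^*(z_k)\le0$. If this happens infinitely often, then $L=0\in K$.

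Otherwise, for large $k$, $f$ coincides near $z_k$ with some $f_{n_k}$, where $n_k\to\infty$. By (1.2), $\|f''(z_k)-t_kL_{n_k}\|\to0$ for some $t_k\in[0,1]$. Passing to a subsequence we get $L\in tK\subset K$ for some $t\in[0,1]$. As $K$ is convex and $w^*$-closed, $\partial^2f(0)\subset K$. ∎

**Corollary 1.7** *If $E$ has the bounded approximation property, has type 2, or is 2-uniformly convex, then every admissible set is realizable.*

**Proof.** In the first case there is a bounded sequence of finite rank operators $A_n$ converging pointwise to the identity, and $L[A_n\cdot,A_n\cdot]\xrightarrow{w^*}L$ for every $L$. In all three cases Proposition 1.4 and Theorem 1.6 apply. ∎

## 2 Necessary and sufficient conditions for realizability.

Every element of the projective tensor product $X\widehat\otimes Y$ of two Banach spaces can be written as

$$\beta=\sum_i a_i\otimes b_i,\qquad\sum_i\|a_i\|^2<\infty,\quad\sum_i\|b_i\|^2<\infty.\tag{2.1}$$

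It acts on bounded forms on $X\times Y$ by $\beta(M)=\sum M[a_i,b_i]$. On bounded sets of forms this action is continuous for pointwise convergence.

We call $\beta$ *null* if it vanishes on all forms of finite rank. We call a form *approximable* if it is a pointwise limit of a bounded sequence of forms of finite rank. The next lemma goes back to Grothendieck.

**Lemma 2.1** *Let $X$ and $Y$ be separable and reflexive. A form $M$ on $X\times Y$ is approximable iff $\beta(M)=0$ for all null $\beta$. The approximating forms can then be taken of norm at most $\|M\|$.*

**Proof.** Necessity follows by continuity. Suppose that all null tensors vanish at $M$, but $M$ is not in the closure of the finite rank forms of norm at most $\|M\|$. By separation there is a finite tensor $\alpha$ with $\alpha(M)>\|M\|$ which has norm at most $1$ as a functional on the finite rank forms.

Such a functional is an integral operator from $X^*$ to $Y$ of integral norm at most $1$. Integral operators into a reflexive space are nuclear with the same norm [11, Chapters VI, VIII]. So for each $\epsilon>0$ there is $\alpha'\in X\widehat\otimes Y$ with $\|\alpha'\|\le1+\epsilon$ and $\alpha-\alpha'$ null. Then $\alpha(M)\le(1+\epsilon)\|M\|$ for all $\epsilon$, a contradiction. ∎

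**Lemma 2.2** *Let the tensor (2.1) be null and let $M$ be a bounded form. Suppose that the sums $\sum_{i,j\le n}O_{ij}M[a_i,b_j]$ are bounded over all $n$ and all orthogonal $n\times n$ matrices $O$. Then $\beta(M)=0$.*

**Proof.** Define operators on $\ell_2$ by $A_1\xi=\sum\xi_ia_i$, $A_2\xi=\sum\xi_ib_i$ and $\langle\tau\xi,\xi'\rangle=M[A_1\xi,A_2\xi']$. The hypothesis bounds the trace norms of the finite corners of $\tau$. Hence $\tau$ is of trace class, and its trace is $\beta(M)$.

Since $\beta$ is null, $A_1A_2^*=0$. Put $N=\ker A_1$. Then $\tau$ vanishes on $N$, and its range lies in $(\ker A_2)^\perp=\overline{\operatorname{Im}A_2^*}\subset N$. In an orthonormal basis adapted to $N\oplus N^\perp$ all diagonal entries of $\tau$ are zero. ∎

We shall average with respect to two laws on $\mathbf R$: the standard Gaussian law, and the *bounded law*, whose density is proportional to $(1-t^2)^5$ on $[-1,1]$. If $\zeta$ has either law, with density $p$, its *score* is $S=-p'(\zeta)/p(\zeta)$. In both cases

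$$\mathbf E\zeta=\mathbf ES=0,\qquad\mathbf E\zeta^2\le1,\qquad\mathbf E(S\zeta)=1,\qquad\mathbf ES^4<\infty.$$

In the Gaussian case $S=\zeta$. Below, $(\zeta_i,S_i)$ are independent copies of $(\zeta,S)$.

**Lemma 2.3** *Let $u$ be defined on $E$ if the law is Gaussian, and on $B(0;2R)$ if the law is bounded. Assume that $u'$ is $\lambda$-Lipschitz, $\|u'\|\le\eta$, and $u''(0)$ exists. Then for every finite $F\subset E$ and $\epsilon>0$ there is $\sigma>0$ with the following property.*

*Let $c_1,\dots,c_n\in E$ satisfy $\sum\|c_i\|^2\le\sigma^2$. For the bounded law assume also that $\|\sum t_ic_i\|\le R$ for all $t\in[-1,1]^n$. Then there is a form $T$ with $\|T\|\le\lambda$ such that $\|Th-u''(0)h\|\le\epsilon$ for $h\in F$, and*

$$\Big|\sum_iT[c_i,w_i]\Big|\le\eta\,\mathbf E\Big\|\sum_iS_iw_i\Big\|\qquad\text{for all }w_1,\dots,w_n\in E.\tag{2.2}$$

**Proof.** In the Gaussian case read $R=\infty$. Put $r=\sqrt\sigma$ and assume $r+\sigma<R$. Let $Z=\sum\zeta_ic_i$ and $v(x)=\mathbf Eu(x+Z)$ for $\|x\|<R$.

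Since $\mathbf E\zeta_i=0$, Taylor's formula gives $|\mathbf Eu(y+\zeta_ic_i)-u(y)|\le\frac\lambda2\|c_i\|^2$. Adding the summands of $Z$ one at a time, we obtain $|v-u|\le\lambda\sigma^2/2$. The derivative of $v-u$ is $2\lambda$-Lipschitz, so Taylor's formula with increments of length $\sigma$ yields

$$\|v'(x)-u'(x)\|\le2\lambda\sigma\qquad\text{for }\|x\|\le r.\tag{2.3}$$

Fix a sequence $(h_j)$ with dense linear span and $\sum\|h_j\|\le1$. Let $H=\sum\tilde\zeta_jh_j$, where the $\tilde\zeta_j$ have the bounded law and are independent of each other and of the $\zeta_i$. Denote their scores by $\tilde S_j$. The mapping

$$\Phi(x)=\mathbf Eu'(x+rH+Z)=\mathbf Ev'(x+rH)$$

is $\lambda$-Lipschitz near $0$.

For every $m$, the mapping $(s,t)\mapsto\Phi(r\sum_{j\le m}s_jh_j+\sum t_ic_i)$ is near the origin a convolution of a bounded continuous mapping with a product of our densities. It is therefore differentiable there, and its derivative is found by differentiating the densities. Thus $\Phi$ has directional derivatives at $0$ along a dense subspace, and they depend linearly on the direction. Being Lipschitz, $\Phi$ has a Gateaux derivative $T$ at $0$, with $\|T\|\le\lambda$ and

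$$Tc_i=\mathbf E\big(S_i\,u'(rH+Z)\big),\qquad Th_j=r^{-1}\,\mathbf E\big(\tilde S_j\,v'(rH)\big).$$

The first formula gives (2.2). The second, together with (2.3), $\mathbf E\tilde S_j=0$ and $\mathbf E(\tilde S_jH)=h_j$, gives

$$\|Th_j-u''(0)h_j\|\le\mathbf E\Big(|\tilde S_j|\Big(2\lambda r+\Big\|\frac{u'(rH)-u'(0)}r-u''(0)H\Big\|\Big)\Big).$$

The right side does not involve the $c_i$, and it tends to $0$ with $\sigma$ by dominated convergence. Since $\|T-u''(0)\|\le2\lambda$, we finish by approximating the elements of $F$ by linear combinations of the $h_j$. ∎

Let $\gamma_i$ be independent standard Gaussian variables. We need Pisier's $K$-convexity theorem [12] in the following form. If $E$ is superreflexive, there is $\kappa$ such that for all finite families $x_i^*\in E^*$

$$\mathbf E\Big\|\sum\gamma_ix_i^*\Big\|\le\kappa\sup\Big\{\sum x_i^*(w_i)\ :\ \mathbf E\Big\|\sum\gamma_iw_i\Big\|^2\le1\Big\}.\tag{2.4}$$

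**Theorem 2.4** *(Necessary condition) Let $f'$ be Lipschitz on $E$, let $x,x'\in E$ and $D\in\partial^2f(x)-\partial^2f(x')$.*

*a) If $X$ is a closed subspace of $E$ of type 2, then $\beta(D)=0$ for every null $\beta\in X\widehat\otimes E$.*

*b) If $E$ is superreflexive and $W:E^*\to E$ is a bounded operator, then every null $\beta\in E\widehat\otimes E$ vanishes at the form $(h,k)\mapsto D[k,WDh]$.*

**Proof.** Let $l$ be a Lipschitz constant of $f'$ and put

$$\mathcal H=\{f''(z)-f''(z')\ :\ z,z'\in G(f)\}.$$

This set is bounded and $D\in\overline{co}^{\,*}\mathcal H$.

*Claim:* Let $D_1\in\mathcal H$ and $\sum_{i=1}^\infty\|c_i\|^2<\infty$. There are forms $T_k$ and constants $C_k$ such that $\|T_k\|\le2l$, $\|T_kh-D_1h\|\to0$ for every $h$, and

$$\Big|\sum_{i\le n}T_k[c_i,w_i]\Big|\le C_k\,\mathbf E\Big\|\sum_{i\le n}\gamma_iw_i\Big\|\qquad\text{for all }n\text{ and }w_i\in E.\tag{2.5}$$

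Indeed, $D_1=u''(0)$ for some $u(y)=f(z+y)-f(z'+y)$. Here $u'$ is $2l$-Lipschitz and bounded by $\eta=l\|z-z'\|$. Apply the Gaussian case of Lemma 2.3 with $\epsilon=1/k$ and with $F$ the first $k$ terms of a dense sequence. Choose $s>0$ with $s^2\sum\|c_i\|^2\le\sigma^2$. For each $m$ the lemma gives a form corresponding to $sc_1,\dots,sc_m$. Any $w^*$-cluster point of these forms as $m\to\infty$ serves as $T_k$, with $C_k=\eta/s$. This proves the Claim.

Now write $\beta$ as in (2.1).

a) Apply the Claim to $D_1\in\mathcal H$ and $c_i=b_i$. For an orthogonal matrix $O$ put $w_j=\sum_iO_{ij}a_i$. The sums $\sum\gamma_jw_j$ and $\sum\gamma_ia_i$ have the same law, so

$$\Big|\sum_{i,j\le n}O_{ij}T_k[b_j,a_i]\Big|\le C_k\,\mathbf E\Big\|\sum_{i\le n}\gamma_ia_i\Big\|.$$

The right side is bounded in $n$ because $X$ has type 2. By Lemma 2.2, $\sum_iT_k[b_i,a_i]=0$. Letting $k\to\infty$ and using the symmetry of $D_1$, we get $\beta(D_1)=0$. Hence $\beta$ vanishes on $\overline{co}^{\,*}\mathcal H$.

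b) Let $D_1,D_2\in\mathcal H$. Take $T_k,C_k$ from the Claim for $D_1$ and $(a_i)$, and $T_k',C_k'$ for $D_2$ and $(b_i)$. By (2.4) and (2.5),

$$\mathbf E\Big\|\sum_{i\le n}\gamma_iT_ka_i\Big\|\le\kappa C_k\qquad\text{for all }n.$$

Applying (2.5) to $T_k'$ with $w_j=\sum_iO_{ij}WT_ka_i$, we obtain

$$\Big|\sum_{i,j\le n}O_{ij}T_k'[b_j,WT_ka_i]\Big|\le\kappa\,C_kC_k'\|W\|.$$

By Lemma 2.2, $\sum_iT_k'[b_i,WT_ka_i]=0$, and in the limit $\sum_iD_2[b_i,WD_1a_i]=0$.

The last sum is bilinear in $(D_1,D_2)$. Since $E$ is reflexive, it is separately $w^*$-continuous on bounded sets. So it vanishes for all $D_1,D_2\in\overline{co}^{\,*}\mathcal H$, in particular for $D_1=D_2=D$. ∎

The next theorem applies, for example, to all closed subspaces $X\subset L_q[0,1]$ and $Y\subset L_p[0,1]$ with $1<p\le2\le q<\infty$.

**Theorem 2.5** *Let $E=X\oplus Y$ be separable, where $X$ is reflexive of type 2 and $Y$ is 2-uniformly convex. An admissible set $K$ is realizable iff the restriction to $X\times Y$ of every form in $K-K$ is approximable.*

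**Proof.** A null tensor of $X\widehat\otimes Y$ defines a null tensor of $X\widehat\otimes E$. Necessity therefore follows from Theorem 2.4 a) and Lemma 2.1.

For sufficiency, let $D\in K-K$ and write

$$D[x+y,x'+y']=D[x,x']+D[y,y']+\big(D[x,y']+D[x',y]\big).$$

The first two terms are dominated forms on $E$, by Proposition 1.4 applied in $X$ and in $Y$. In the bracket, replace the restriction of $D$ to $X\times Y$ by its finite rank approximations from Lemma 2.1. We obtain dominated forms which $w^*$-converge to $D$ and have norm at most $4\|D\|$. Now apply Theorem 1.6. ∎

On $X\oplus X^*$ consider the symmetric form

$$J[(x,x^*),(y,y^*)]=x^*(y)+y^*(x).$$

**Theorem 2.6** *For a separable superreflexive space $X\neq\{0\}$ the following are equivalent:*

*a) $X$ has the approximation property;*

*b) every admissible set of forms on $X\oplus X^*$ is realizable;*

*c) the segment $[0,J]$ is realizable.*

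**Proof.** The space $E=X\oplus X^*$ is separable and superreflexive. If a) holds, then $X$ and $X^*$ have the bounded approximation property by Grothendieck's theorems on reflexive spaces [13, Section 1.e]. So b) follows from Corollary 1.7. Clearly b) implies c).

Assume c). The operator $J$ is an isomorphism of $E$ onto $E^*$. Theorem 2.4 b), with $D=J$ and $W=J^{-1}$, shows that all null tensors vanish at $J$.

Let $x_i\in X$ and $x_i^*\in X^*$ satisfy $\sum\|x_i\|\|x_i^*\|<\infty$ and $\sum x_i^*(x)x_i=0$ for all $x\in X$. By reflexivity, $\sum(x_i,0)\otimes(0,x_i^*)$ is null. Evaluating it at $J$ gives $\sum x_i^*(x_i)=0$. This is Grothendieck's criterion for the approximation property [13, Theorem 1.e.4]. ∎

## 3 An obstruction for locally Lipschitz derivatives.

The Gaussian sums of Section 2 leave every ball, so they cannot be used for a function defined only near a point. We now construct a space in which bounded sums suffice. In this section $S_i$ are the scores of the bounded law.

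**Lemma 3.1** *There are a closed subspace $X\subset\ell_4$, a constant $C$ and finite tensors $\beta_n=\sum_ic_{n,i}\otimes w_{n,i}$ which converge in $X^*\widehat\otimes X$ and satisfy:*

*a) $\sum_ic_{n,i}(w_{n,i})=1$;*

*b) $\sum_i\|c_{n,i}\|^2\to0$, and $\|\sum_it_ic_{n,i}\|\le1$ whenever all $|t_i|\le1$;*

*c) $\mathbf E\|\sum_iS_iw_{n,i}\|\le C$.*

**Proof.** For independent centered random variables, expanding the fourth power gives

$$\mathbf E\Big(\sum\xi_i\Big)^4\le3\Big(\sum(\mathbf E\xi_i^4)^{1/2}\Big)^2.\tag{3.1}$$

For $n\ge1$ put $N_n=2^{n+1}$. Write $\ell_4$ as the $\ell_4$-sum of the blocks $Y_n=\ell_4^{N_n}$. Let $P_n$ be the projection onto $Y_n$, and let $e_{n,i}$ and $e_{n,i}^*$ be its unit vectors and coordinate functionals.

Take an orthogonal $N_n\times N_n$ matrix with entries $\pm N_n^{-1/2}$ and divide its columns into $2^{n-1}$ groups of four. From each group choose uniformly at random an ordered triple of distinct columns. Put the first two into a matrix $U_n$. Put the third, multiplied by a random sign, into a matrix $V_n$. All choices are independent. Then $U_n$ has $2^n$ columns, $V_n$ has $2^{n-1}$ columns, and

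$$U_n^TU_n=I,\qquad V_n^TV_n=I,\qquad U_n^TV_n=0.$$

Define $A_n:\mathbf R^{2^n}\to Y_n\oplus Y_{n+1}$ by $A_n\xi=(U_n\xi,V_{n+1}\xi)$. Let $X$ be the closed linear span of the ranges of all $A_n$. Then

$$U_n^TP_n=V_{n+1}^TP_{n+1}\quad\text{on }X,\tag{3.2}$$

because both sides send $A_m\xi$ to $\xi$ if $m=n$ and to $0$ otherwise. For $1\le i\le N_n$ put

$$c_{n,i}=N_n^{-3/4}\,e_{n,i}^*|_X,\qquad w_{n,i}=2^{-n}N_n^{3/4}\,A_nU_n^Te_{n,i}.$$

The sum in a) is $2^{-n}\operatorname{tr}(U_nU_n^T)=1$. Property b) holds because $\sum_i\|c_{n,i}\|^2\le N_n^{-1/2}$ and $\|t\|_{4/3}\le N_n^{3/4}$.

The matrix $A_nU_n^T$ has $3N_n$ rows, each of Euclidean norm at most $1$. By (3.1),

$$\mathbf E\Big\|\sum_iS_iw_{n,i}\Big\|^4\le2^{-4n}N_n^3\cdot9N_n\,\mathbf ES^4=144\,\mathbf ES^4,$$

which gives c).

It remains to obtain convergence. A finite tensor is determined by the operator it represents, and $\beta_n$ represents $2^{-n}A_nU_n^TP_n$ on $X$. By (3.2), for $n\ge2$,

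$$\beta_n-\beta_{n-1}=2^{-n}\sum_ie_{n,i}^*|_X\otimes y_{n,i},\qquad y_{n,i}=(A_nU_n^T-2A_{n-1}V_n^T)e_{n,i}\in X.$$

The components of $y_{n,i}$ in $Y_{n-1}$, $Y_n$ and $Y_{n+1}$ are the $i$-th columns of

$$-2U_{n-1}V_n^T,\qquad U_nU_n^T-2V_nV_n^T,\qquad V_{n+1}U_n^T.$$

Each entry of these matrices is a sum of at most $2^n$ independent centered variables bounded by $2^{1-n}$. For the outer two matrices, condition on the triples and use the random signs. For the middle one, sum over the groups of four, noting that the three columns chosen from a group have the same distribution.

By (3.1) each entry has fourth moment at most $48\cdot4^{-n}$. The three blocks have $7\cdot2^n$ coordinates in all, so $\mathbf E\|y_{n,i}\|^4\le336\cdot2^{-n}$. Hence

$$\sum_{n\ge2}2^{-n}\sum_i\|y_{n,i}\|$$

has finite expectation. Fix a choice of the matrices for which this sum is finite. Then $\sum\|\beta_n-\beta_{n-1}\|<\infty$. ∎

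Let $E=X\oplus X^*$ for this $X$. Regard $\beta=\lim\beta_n$ as an element of $E\widehat\otimes E$. By Lemma 3.1 a), $\beta(J)=1$.

**Theorem 3.2** *Let $f'$ be $l$-Lipschitz on a ball $B(x_0;3R)$ of this space $E$. Then for all $x,x'\in B(x_0;R)$, $L\in\partial^2f(x)$ and $L'\in\partial^2f(x')$,*

$$|\beta(L)-\beta(L')|\le\frac{Cl}R\,\|x-x'\|.$$

*Consequently, for every open $G\subset E$ and $f\in C^{1,1}(G)$, the functional $\beta$ is constant on each $\partial^2f(x)$, and its value is a locally Lipschitz function of $x$.*

**Proof.** Let $z,z'\in G(f)\cap B(x_0;R)$ and put $u(y)=f(z+y)-f(z'+y)$ on $B(0;2R)$. Then $u'$ is $2l$-Lipschitz and bounded by $l\|z-z'\|$.

By Lemma 3.1 b), for any given $\sigma$ the bounded case of Lemma 2.3 applies to the family $(Rc_{n,i})_i$ once $n$ is large. So there are indices $n_k\to\infty$ and forms $T_k\xrightarrow{w^*}u''(0)$, with $\|T_k\|\le2l$, which satisfy (2.2) for these families. By Lemma 3.1 c),

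$$R\,|\beta_{n_k}(T_k)|\le Cl\,\|z-z'\|.$$

Since $\beta_{n_k}\to\beta$ in norm, $\beta_{n_k}(T_k)\to\beta(u''(0))$. Therefore

$$|\beta(f''(z))-\beta(f''(z'))|\le\frac{Cl}R\,\|z-z'\|.$$

Now let $z\to x$ and $z'\to x'$, and pass to $w^*$-limits and closed convex hulls. ∎

Recall that [1] also introduces a larger subdifferential $\partial_c^2f(x)\supset\partial^2f(x)$, which is a singleton exactly when $\partial^2f(x)$ is [1, Corollary 1.11].

**Corollary 3.3** *For the space $X$ of Lemma 3.1, every admissible set of forms on $X$, and every admissible set of forms on $X^*$, is realizable. On $X\oplus X^*$ the segment $[0,J]$ equals neither $\partial^2f(x)$ nor $\partial_c^2f(x)$, for any open $G$, any $f\in C^{1,1}(G)$ and any $x\in G$.*

**Proof.** The space $X$ has type 2, and $X^*$, a quotient of $\ell_{4/3}$, is 2-uniformly convex. The first assertion follows from Corollary 1.7.

If either subdifferential were $[0,J]$, we would have $\partial^2f(x)\subset[0,J]$. Since $\beta(tJ)=t$, Theorem 3.2 would make $\partial^2f(x)$ a singleton. Then $\partial_c^2f(x)$ would be a singleton too, a contradiction. ∎
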